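# THE COST OF ESTIMATING THE VARIANCE IN HIGH-DIMENSIONAL LATIN HYPERCUBE SAMPLING

Claude

*Autonomous unpublished manuscript*

The variance of a Latin hypercube mean is governed by the nonadditive variance $\tau$ of the integrand. With a fixed number $d$ of inputs and smooth main effects, $\tau$ can be estimated at a root-$n$ rate from the same $n$ runs that estimate the integral. We determine what such an estimate costs when $d$ is large. Let $N$ be the effective sample size of a procedure for the integral and $\nu$ its effective degrees of freedom for $\tau$. Both are taken in the worst case over integrands with smooth main effects and an exponentially integrable remainder. Every procedure, sequential or not, satisfies $N+\nu\le n$ up to explicit error terms, which are negligible when $d$ and the permitted size of the main effects are large enough. Replicated Latin hypercubes attain the bound for $1\ll\nu\ll n^{2/3}$, provided that their strata resolve the main effects. For $d\gg n^{3/2}$, levels of at least 80% and a stated range of main effect sizes, we also find the minimax length of a confidence interval to second order. Ignorance of $\tau$ then costs about $z\sqrt{2n}$ runs, where $z$ is the normal quantile, and the minimum is reached with about $z\sqrt{n/2}$ replicates.

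*AMS subject classifications.* Primary 62D05; secondary 62C20, 62G15, 65C05.

*Key words and phrases.* Confidence interval, information bound, Latin hypercube sampling, replication, Schur product, sequential design, variance estimation.

## 1 Introduction

A Latin hypercube sample of size $m$ [McKay, Beckman and Conover (1979)] consists of the points $X(1),\dots,X(m)\in[0,1]^d$ with coordinates

$$X_k(i)=\{\pi_k(i)-U_{\pi_k(i),k}\}/m. \tag{1}$$

Here the $\pi_k$ are uniform random permutations of $\{1,\dots,m\}$, the $U_{j,k}$ are uniform on $[0,1]$, and all are independent. For a square integrable $f$ on $[0,1]^d$, write $\mu=\int f$ and

$$g_k(x_k)=\int f(x)\prod_{j\ne k}dx_j,\qquad f_{rem}(x)=f(x)-\mu-\sum_{k=1}^d\{g_k(x_k)-\mu\},\qquad \tau=\int f_{rem}^2 .$$

By a theorem of Stein (1987), the mean of $f$ over a Latin hypercube sample of size $n$ has variance $\tau/n+o(1/n)$. An error estimate for that mean is therefore an estimate of $\tau$.

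Two ways of obtaining one have been studied. Stein suggested dividing the runs among several independent hypercubes, which makes the mean somewhat less accurate. Owen (1992) kept a single hypercube and estimated each $\int g_k^2$ by nearest neighbours. Loh (1994) showed that, for fixed $d$, this second approach reaches a root-$n$ rate as soon as the $g_k$ are Hölder continuous of order greater than $1/4$. He compared its risk with the information bound for i.i.d. sampling. Thus with few inputs an accurate error estimate is free.

We ask whether any design keeps it free when there are many inputs, and if not, what the lowest price is. This calls for an information bound that holds for all designs and treats $\mu$ and $\tau$ together. Suppose that a procedure with $n$ runs guarantees

$$E(\hat\mu-\mu)^2\le\tau/N,\qquad E(\hat\tau-\tau)^2\le2\tau^2/\nu .$$

If we could observe $n$ independent normal variables with mean $\mu$ and variance $\tau$, both $N$ and $\nu$ could be about $n$. Our main result is that in high dimension their *sum* is at most about $n$. More precisely, let $s$ measure how large the smooth main effects may be relative to $\tau$. Once $s$ and $d/n$ exceed an absolute constant,

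$$N+\nu\le n+O(1+n^2/d+n/s).$$

Up to these error terms, each degree of freedom for $\tau$ costs one run for $\mu$.

Section 2 states this law, with a sharper form for nonsequential designs. It gives conditions under which replication attains the law, and determines the shortest confidence interval. Section 3 derives the underlying information bound. The remaining proofs are in the Appendix.

REMARK. Replication is the usual source of error estimates in randomized quasi-Monte Carlo; see Owen (2025). The division of the budget has been studied for particular intervals by Nakayama and Tuffin (2024) and by Jain, Hickernell, Owen and Sorokin (2025). That each replicate costs at most about one run is closely related to a variance bound of Owen (1997). We know of no earlier converse that applies to all procedures. The ratio $n^2/d$ is familiar from residual variance estimation in linear models with i.i.d. covariates [Verzelen and Gassiat (2018), Kong and Valiant (2018)], where the design cannot be chosen.

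Our proof builds on Vybíral's (2020) inequality $R\circ R\succeq n^{-1}\mathbf 1\mathbf 1'$ for correlation matrices, where $\circ$ is the entrywise product. It was refined by Khare (2021) and applied to quadrature by Hinrichs, Krieg, Novak and Vybíral (2021). We also use the van Trees inequality [Gill and Levit (1995)] and the missing information principle [Louis (1982)]. The new step is a two-matrix form of Vybíral's inequality, together with a prior under which its deficit controls the Fisher information for $\tau$.

## 2 A conservation law and replicated Latin hypercubes

A *procedure* with $n$ runs may use an auxiliary random element $\Xi$. It chooses each point $X(i)$ as a measurable function of $\Xi$ and the earlier values $Y_j=f(X(j))$, $j<i$. Its estimators are arbitrary measurable functions of the data $(\Xi,Y_1,\dots,Y_n)$. It is *nonsequential* if the points depend on $\Xi$ only. Randomized orthogonal arrays, scrambled nets, fitted control variates and Bayesian quadrature all give procedures in this sense.

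Fix $K\ge2$ throughout. For $d\ge2$ and $s>0$, let $\mathcal F_{d,s}$ be the set of square integrable $f$ such that $\tau>0$, each $g_k$ has an absolutely continuous derivative, and

$$\sum_{k=1}^d\int_0^1\{g_k'(t)^2+g_k''(t)^2\}\,dt\le s\tau,\qquad \int\exp\{|f_{rem}|/(K\tau^{1/2})\}\le2. \tag{2}$$

Large values of $s$ admit the nearly additive functions for which Latin hypercube sampling is most useful. Procedures may depend on $d$, $s$ and $K$. Define

$$N=\inf_{f\in\mathcal F_{d,s}}\frac{\tau}{E(\hat\mu-\mu)^2},\qquad \nu=\inf_{f\in\mathcal F_{d,s}}\frac{2\tau^2}{E(\hat\tau-\tau)^2}.$$

**Theorem 1** *There is an absolute constant $C$ such that the following hold whenever $n\ge1$, $s\ge C$ and $d\ge Cn$.*

*(i) Every procedure with $n$ runs satisfies*
$$N+\nu\le n+C(1+n^2/d+n/s).$$

*(ii) Every nonsequential procedure with $n$ runs satisfies*
$$N+(1-C/s)\,\nu\le n+C(1+n^2/d).$$

*Both statements remain true if $\mathcal F_{d,s}$ is restricted to its real analytic members.*

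It follows that the combination available for fixed $d$, namely Stein's variance together with a root-$n$ estimate of it, is lost in high dimension.

**Corollary 1** *Let $n\to\infty$ and $d/n\to\infty$. Suppose either that the procedures are nonsequential and $s\ge2C$, or that $s\to\infty$. If $N/n\to1$, then*
$$n\sup_{f\in\mathcal F_{d,s}}E(\hat\tau/\tau-1)^2\to\infty .$$

We next describe designs that attain the bound. Call the sample (1) *ordinary*. For even $m$, a *reflected* Latin hypercube sample is defined by (1) with $U_{2j,k}=1-U_{2j-1,k}$, everything else being independent as before. This applies the local antithetic idea of Haber (1967) in each coordinate. There is still one point in every stratum, and every point is uniform on the cube.

Take $r\ge2$ independent hypercubes of size $m$, of one of the two kinds. Let $\bar Y_1,\dots,\bar Y_r$ be their means and put

$$\hat\mu=\frac1r\sum_{j=1}^r\bar Y_j,\qquad \hat\tau=\frac m{r-1}\sum_{j=1}^r(\bar Y_j-\hat\mu)^2. \tag{3}$$

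**Theorem 2** *Let $n=rm$ with $r\to\infty$ and $r=o(n^{2/3})$. Suppose that $s=o(m)$ for ordinary hypercubes, or that $s=o(m^3)$ for reflected ones. Then, uniformly in $d$, the procedure (3) has*
$$N\ge n-r-o(r),\qquad \nu=r+o(r).$$

Theorem 1 gives the matching converse.

**Corollary 2** *In the setting of Theorem 2, let $dr/n^2\to\infty$. If $s\to\infty$, every nonsequential procedure with $\nu\ge r-o(r)$ has $N\le n-r+o(r)$. If $s/m\to\infty$, this holds for every procedure.*

Under these conditions, Stein's replicated design is optimal among nonsequential procedures when $1\ll s\ll m$. Its reflected version is optimal among all procedures when $m\ll s\ll m^3$.

To decide how many degrees of freedom are worth buying, we consider confidence intervals. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z=\Phi^{-1}(1-\alpha/2)$. An interval $I$ computed from the data is *honest* if $P(\mu\in I)\ge1-\alpha$ for all $f\in\mathcal F_{d,s}$. Define

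$$\ell_n=\inf\ \sup_{f\in\mathcal F_{d,s}}\frac{E|I|}{2z(\tau/n)^{1/2}},$$

where the infimum is over procedures with $n$ runs and their honest intervals.

**Theorem 3** *Fix $0<\alpha\le0.2$. Let $n\to\infty$, $d/n^{3/2}\to\infty$ and $s=o(n^{3/2})$. Suppose either that the infimum is restricted to nonsequential procedures and $s\to\infty$, or that $s/n^{1/2}\to\infty$. Then*
$$\ell_n=1+\frac z{\sqrt{2n}}+o(n^{-1/2}).$$
*This is attained by Student's interval based on $r\sim z\sqrt{n/2}$ reflected hypercubes, with the vanishing perturbation of its critical value given in (13). Ordinary hypercubes suffice if $s=o(n^{1/2})$.*

REMARK. In the terminology of Hodges and Lehmann (1970), the deficiency caused by not knowing $\tau$ is about $z\sqrt{2n}$ runs. For an i.i.d. normal sample the corresponding figure tends to $z^2/2$. At the 95% level, Theorem 3 prescribes about $1.39\sqrt n$ replicates.

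REMARK. We have not determined whether the term $n/s$ in Theorem 1(i) is necessary, and we have not optimized the error terms. Nor do we claim that the law is sharp when $\nu$ is of order $n^{2/3}$ or more. In that range the bias of (3) as an estimator of $\tau$ need not be negligible.

## 3 On the joint information bound

In this section we construct a prior on $f$ under which information about $\tau$ is gained only by giving up information about $\mu$. We begin with the matrix inequality. For $\gamma>0$ and $\lambda\ge0$, put $\kappa=1/(1+\gamma)$ and

$$\psi(\lambda)=\frac{(1+\gamma\lambda)^2}{(1+\gamma)(1+\gamma\lambda^2)}=1-\frac\gamma{1+\gamma}\cdot\frac{(1-\lambda)^2}{1+\gamma\lambda^2}. \tag{4}$$

**Lemma 1** *Let $R$ and $Q$ be $n\times n$ correlation matrices with $Q$ nonsingular. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $Q^{-1}R$. Then for all $w\in\mathbb R^n$,*
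$$\Big(\sum_iw_i\Big)^2\le\Big\{\sum_j\psi(\lambda_j)\Big\}\;w'\{(1-\kappa)R\circ R+\kappa\,Q\circ Q\}w .$$

PROOF. Choose $T$ with $Q=TT'$ and $R=T\,\mathrm{diag}(\lambda_j)\,T'$, and put $B=T'\,\mathrm{diag}(w_i)\,T$. Then

$$w'(Q\circ Q)w=\sum_{j,k}B_{jk}^2\ge\sum_jB_{jj}^2,\qquad w'(R\circ R)w=\sum_{j,k}\lambda_j\lambda_kB_{jk}^2\ge\sum_j\lambda_j^2B_{jj}^2 .$$

Both matrices have unit diagonal, so $\sum w_i=\sum B_{jj}=\sum\lambda_jB_{jj}$. Hence $\sum w_i=\sum\{\kappa+(1-\kappa)\lambda_j\}B_{jj}$. Now apply the Cauchy–Schwarz inequality with weights $\kappa+(1-\kappa)\lambda_j^2$. □

The lemma suggests choosing $Q$ so that the matrix on its right side is $Q$ itself. Let $\gamma=s/C_0$, where $C_0$ is an absolute constant fixed in Lemma 2, and assume $\gamma\ge3$. Define

$$\rho(x)=\frac1{2d}\sum_{k=1}^d(\cos2\pi x_k+\cos4\pi x_k),\qquad q=\frac{1-\{1-4\kappa(1-\kappa)\rho^2\}^{1/2}}{2\kappa}=\sum_{l\ge1}c_l\rho^{2l}.$$

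Here $c_l=l^{-1}\binom{2l-2}{l-1}\kappa^{l-1}(1-\kappa)^l$, so $0<c_l\le(3/4)^{l-1}$ and $\sum c_l=1$. By construction,

$$q=(1-\kappa)\rho^2+\kappa q^2,\qquad 0\le q\le\rho^2. \tag{5}$$

Consider the random walk whose steps are uniform on the $4d$ vectors $\pm e_k,\pm2e_k$. Let $W$ be its position after $2L$ steps, where $L$ is independent of the walk and $P(L=l)=c_l$. Then $q(x)=Ee^{2\pi iW'x}$. Every point of $\mathbb Z^d$ is a possible value of $W$, so $q$ is strictly positive definite on the torus.

Let $G$ and $H$ be centred stationary Gaussian processes with covariances $\rho$ and $q$. The process $G$ is additive and integrates to zero. The paths of both processes are real analytic, since their Fourier variances decay exponentially. Let $\zeta$ be standard normal. For $0<\omega\le1$, let $u$ have density $p(u)=(2/\omega)\sin^2(\pi u/\omega)$ on $[0,\omega]$. With $G,H,\zeta,u$ independent, the prior is

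$$f=\zeta+a^{1/2}G+b^{1/2}H,\qquad b=e^u,\qquad a=e(\gamma+1)-b. \tag{6}$$

Thus $u$ moves variance between $G$ and $H$ while the total stays fixed, and $a/b\ge\gamma$.

Run a procedure on this $f$. We may assume that its points are distinct modulo 1, since a repeated point can be replaced by a new one whose value is ignored. Put

$$R=\big(\rho(X(i)-X(j))\big),\quad Q=\big(q(X(i)-X(j))\big),\quad N_*=\mathbf 1'Q^{-1}\mathbf 1,\quad \Delta=n-EN_* .$$

Expectations in this section include the prior. By (5) and Lemma 1 with $w=Q^{-1}\mathbf 1$,

$$N_*\le\sum_j\psi(\lambda_j)\le n. \tag{7}$$

**Proposition 1** *Let $d\ge n$.*

*(a) Given the data and $u$, the integral $\mu$ is normal with variance at least $b/M$, where $M=3+N_*+n^2/d$.*

*(b) All bounded statistics $\hat u$ and $\hat b$ satisfy*
$$E(\hat u-u)^2\ge1/J,\qquad E(\hat b/b-1)^2\ge1/(J+1).$$
*Here one may take $J=4\pi^2/\omega^2+(\Delta+12n/\gamma)/2$ for any procedure, and $J=4\pi^2/\omega^2+(1+1/\gamma)\Delta/2$ for a nonsequential procedure.*

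PROOF. We use two standard facts about a Gaussian process observed at points chosen from its earlier values. Both follow by induction on the number of points. First, the conditional law of any jointly Gaussian quantity is given by the fixed design formulas at the realized points. Second, the standardized one-step prediction errors are independent standard normals. Hence the observations have the fixed design density, evaluated at the realized points, and the quadratic form in its exponent is $\chi_n^2$.

Write $\Sigma=aR+bQ$ and $q_0=\int q\le\int\rho^2=1/(4d)$. Given $u$, the variable $\mu$ is normal with variance $1+bq_0$ and is independent of the process $f-\mu$. At fixed points that process has covariance matrix $\Sigma-bq_0\mathbf 1\mathbf 1'$. This matrix is at least $b(1-q_0N_*)Q$, because $\mathbf 1\mathbf 1'\preceq N_*Q$. The posterior precision of $\mu$ is therefore at most

$$1+\frac{N_*}{b(1-q_0N_*)}\le\frac Mb .$$

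This proves (a).

For (b), put $y=Y-\zeta\mathbf 1$ and consider the density of $Y$ given $(\Xi,\zeta,u)$. Its scores for $\log b$ and $\log a$, regarded as separate parameters, satisfy

$$2S_b=b\,y'\Sigma^{-1}Q\Sigma^{-1}y-b\,\mathrm{tr}(\Sigma^{-1}Q),\qquad 2(S_a+S_b)=y'\Sigma^{-1}y-n .$$

The score for $u$ is $S=S_b-(b/a)S_a$. For a nonsequential procedure, the usual Gaussian formula together with (4) and (7) gives

$$2ES^2=E\sum_j\frac{(1-\lambda_j)^2}{(1+a\lambda_j/b)^2}\le E\sum_j\frac{(1-\lambda_j)^2}{1+\gamma\lambda_j^2}\le(1+1/\gamma)\Delta. \tag{8}$$

The equality in (8) can fail for a sequential procedure, so a different argument is needed. Put $h=(H(X(i)))_{i\le n}$ and $\eta=Q^{-1/2}h$. Given $(\Xi,\zeta,u,G)$, each point is a function of the earlier values of $H$. Therefore $|\eta|^2$ is $\chi_n^2$.

Given $\mathcal D=(\Xi,\zeta,u,Y)$, the vector $\eta$ is normal with mean $b^{1/2}Q^{1/2}\Sigma^{-1}y$ and covariance matrix $I_n-bQ^{1/2}\Sigma^{-1}Q^{1/2}$. The eigenvalues of that matrix are

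$$\frac{a\lambda_j}{a\lambda_j+b}\ge\beta_j:=\frac{\gamma\lambda_j}{1+\gamma\lambda_j}.$$

It follows that $E(|\eta|^2\mid\mathcal D)=n+2S_b$ and $\mathrm{Var}(|\eta|^2\mid\mathcal D)\ge2\sum\beta_j^2$. Decomposing $\mathrm{Var}(|\eta|^2)=2n$, we obtain

$$2ES_b^2\le n-E\sum_j\beta_j^2. \tag{9}$$

Since $\gamma\lambda_j(1-\beta_j)\le1$,

$$(1+\gamma\lambda_j)^2\le(2+\gamma\lambda_j\beta_j)^2\le(4+\gamma\beta_j^2)(1+\gamma\lambda_j^2).$$

Thus $\psi(\lambda_j)\le\beta_j^2+4/\gamma$. By (7) and (9), $2ES_b^2\le\Delta+4n/\gamma$. Both $S_b$ and $S_a+S_b$ have second moment at most $n/2$, so $\|S\|_2\le\|S_b\|_2+(2/\gamma)(n/2)^{1/2}$. Consequently

$$2ES^2\le\Delta+12n/\gamma. \tag{10}$$

The same representations show that $E(S\mid u)=0$. Hence $\tilde S=S+p'(u)/p(u)$ has mean zero, and $E\tilde S^2\le J$ by (8) or (10). Integration by parts in $u$ yields

$$E\{(\hat u-u)\tilde S\}=1,\qquad E\{(\hat b/b-1)(\tilde S-1)\}=1 .$$

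The Cauchy–Schwarz inequality now gives (b). □

## 4 Appendix

PROOF OF THEOREM 1. Use the prior (6) with $\omega=1$. Let $\mathcal A$ be the event that $f\in\mathcal F_{d,s}$. In this proof $c$ denotes absolute constants. Lemma 2 below gives $P(\mathcal A^c)\le c/d$, $E(\tau/b)\le1$ and $\|\tau/b-1\|_2\le8/d$.

For a standard normal $Z$ and $v>0$, the Cauchy–Schwarz inequality gives

$$E\min(vZ^2,1)\ge E\frac{vZ^2}{1+vZ^2}\ge\frac1{v^{-1}+3}.$$

The left side cannot decrease if $Z$ is shifted or $v$ is increased. By Proposition 1(a) and Jensen's inequality,

$$\frac1N\ge E\{(\hat\mu-\mu)^2/b\,;\mathcal A\}\ge E\frac1{M+3}-\frac cd\ge\frac1{n-\Delta+6+n^2/d}-\frac cd .$$

Next let $\hat b$ be the point of $[1,e]$ nearest to $\hat\tau$. If $\nu\ge1$, Proposition 1(b) gives

$$\frac1{J+1}\le E(\hat b/b-1)^2\le\{(2/\nu)^{1/2}(1+8/d)+8/d\}^2+3P(\mathcal A^c)\le\frac2\nu+\frac cd .$$

If $1/x\ge1/y-c/d$ and $0<cy\le d/2$, then $x\le y+2cy^2/d$. In both displays $y=O(n)$, so this applies when $d\ge Cn$ with $C$ large. We conclude that

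$$N\le n-\Delta+c(1+n^2/d),\qquad \nu\le2J+c(1+n^2/d).$$

The second inequality is trivial when $\nu<1$. Inserting the two values of $J$ and $\gamma=s/C_0$ proves (i) and (ii). Only real analytic functions were used. □

**Lemma 2** *If $C_0$ is a sufficiently large absolute constant, then under (6) we have $E(\tau/b)\le1$, $\|\tau/b-1\|_2\le8/d$ and $P(f\notin\mathcal F_{d,s})\le c/d$, with $c$ absolute.*

PROOF. Call a frequency *axial* if it has at most one nonzero coordinate. The mean and main effects of $H$ consist of its axial frequencies. So $H_{rem}$ is a stationary Gaussian process, and its covariance $q_{rem}$ is obtained from $q$ by deleting those frequencies.

Condition on $L$ and on the position $y$ of the walk before its last two steps. For $W$ to be axial, $y$ must have at most three nonzero coordinates. In addition, the last two steps must use the same coordinate, or one of them must use a nonzero coordinate of $y$. Hence $P(W\text{ is axial}\mid L)\le7/d$.

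Now $\tau/b=\int H_{rem}^2$. Its mean lies in $[1-7/d,1]$, and its variance is

$$2\int q_{rem}^2\le2\int q^2\le2\int\rho^4\le d^{-2}.$$

This proves the first two claims. For the third we may assume $d\ge14$. Let $\mathcal N(f)$ denote the left side of the first inequality in (2). We show that each of the events

$$\tau/b\ge0.81,\qquad\int G^2\le2,\qquad\mathcal N(H)\le1,\qquad\int e^{|H_{rem}|/1.8}\le2$$

fails with probability $O(1/d)$. The first two follow from Chebyshev's inequality, since $\int G^2$ has mean 1 and variance $1/(2d)$. The third follows from Markov's inequality, since $E\mathcal N(H)\le cE(L^4;W\text{ axial})=O(1/d)$.

The last integral has mean less than 1.7. Gebelein's (1941) inequality states that square integrable functions of two jointly normal variables are no more correlated, in absolute value, than the variables themselves. The integral therefore has variance at most $c\int|q_{rem}|=O(1/d)$, and Chebyshev's inequality applies again.

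On these four events the second condition in (2) holds, because $K\ge2$. Also $\mathcal N(f)\le2a\mathcal N(G)+2b\mathcal N(H)\le c\gamma\tau$, which is at most $s\tau$ if $C_0\ge c$. □

PROOF OF THEOREM 2. Put $V=m\,\mathrm{Var}(\bar Y_1)$ and $Z=(m/V)^{1/2}(\bar Y_1-\mu)$. Let $\varepsilon_m=s/m^2$ for ordinary hypercubes and $\varepsilon_m=s/m^4$ for reflected ones. Then $m\to\infty$ and $m\varepsilon_m\to0$. By Lemma 3 below,

$$N\ge\frac{rm}{m/(m-1)+\varepsilon_m}\ge n-r-n\varepsilon_m=n-r-o(r).$$

The formulas for a sample variance give $E\hat\tau=V$ and

$$\mathrm{Var}(\hat\tau/V)=\frac2{r-1}+\frac{EZ^4-3}r. \tag{11}$$

Lemma 4 implies that $EZ^4\to3$ uniformly in $f$ and $d$. Hence $E(\hat\tau/\tau-1)^2=\{2+o(1)\}/r+O(m^{-2})$. Since $r=o(m^2)$, it follows that $\nu=r+o(r)$. □

**Lemma 3** *For $m\ge2$ and $f\in\mathcal F_{d,s}$,*
$$1-\frac1{m-1}\le\frac V\tau\le1+\frac1{m-1}+\varepsilon_m .$$

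PROOF. Normalize so that $\tau=1$ and write $h=f_{rem}$. Then $m^{1/2}(\bar Y_1-\mu)=T_1+T_2$, where

$$T_1=m^{-1/2}\sum_{i,k}\{g_k(X_k(i))-\mu\},\qquad T_2=m^{-1/2}\sum_ih(X(i)).$$

Define $Pw(t)=E\{w(X_1(2))\mid X_1(1)=t\}$ on $L^2[0,1]$. Let $E_j$ denote averaging over $j$ equal cells. On functions of mean zero, $P=-E_m/(m-1)$ in the ordinary case. In the reflected case $P=(\mathcal R-2E_{m/2})/(m-1)$, where $\mathcal R$ reflects each cell of length $2/m$ about its centre. The operator $\mathcal R-2E_{m/2}$ is an isometry. So in both cases $P$ has norm at most $1/(m-1)$ on functions of mean zero.

The coordinates are independent, so the corresponding operator for $X(1),X(2)$ is $P^{\otimes d}$. It preserves each ANOVA subspace, and has norm at most $(m-1)^{-j}$ on interactions of order $j$. Thus $T_1$ and $T_2$ are uncorrelated and $|ET_2^2-1|\le1/(m-1)$.

In the ordinary case $T_1$ is a sum of independent terms, one for each coordinate and cell. The squared range of a term is at most $m^{-2}\int g_k'^2$, integrated over its cell.

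In the reflected case there is one term for each coordinate and double cell. If the centre of the double cell is $t_0$, the term is $m^{-1/2}\{g_k(t_0-t)+g_k(t_0+t)-2\mu\}$ with $0\le t\le1/m$. Its squared range is at most $2m^{-4}\int g_k''^2$, integrated over the double cell.

In both cases the squared ranges sum to at most $2\varepsilon_m$. Since $ET_1=0$, Hoeffding's lemma gives

$$ET_1^2\le\varepsilon_m,\qquad Ee^{tT_1}\le e^{t^2\varepsilon_m/2}\quad\text{for all real }t. \tag{12}$$

This proves the lemma. □

**Lemma 4** *Let $m\ge4$, $m\varepsilon_m\le1$ and $f\in\mathcal F_{d,s}$. There are positive constants $c,c'$, depending only on $K$, such that $Ee^{c|Z|}\le c'$ and, for all real $\theta$,*
$$|Ee^{i\theta Z}-e^{-\theta^2/2}|\le c'(1+|\theta|^3)m^{-1/2}\log m .$$

PROOF. We keep the notation of the last proof. By Lemma 3 and (12), it suffices to prove both claims for $T_2$.

Carlen, Lieb and Loss (2006) proved that, for nonnegative functions $w_i$ on $\{1,\dots,m\}$ and a uniform permutation $\pi_1$,

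$$E\prod_iw_i(\pi_1(i))\le\prod_i\Big\{m^{-1}\sum_jw_i(j)^2\Big\}^{1/2}.$$

Now let $w_i$ be nonnegative functions on $[0,1]$. Given $\pi_1$, the mean of $\prod_iw_i(X_1(i))$ is at most the product of the root mean squares of the $w_i$ over their assigned cells. For reflected pairs this is the Cauchy–Schwarz inequality. Hence $E\prod_iw_i(X_1(i))\le\prod_i\|w_i\|_2$. Applying this to one coordinate at a time extends it to functions on $[0,1]^d$. Using $\int h=0$ and (2), we get

$$Ee^{\pm T_2/(2K)}\le\Big(\int e^{\pm h/(K\sqrt m)}\Big)^{m/2}\le(1+2/m)^{m/2}\le e .$$

For the second claim, let $\mathcal G_j$ be generated by all the variables $U_{\cdot,\cdot}$ and by $X(1),\dots,X(j)$. Given $\mathcal G_{j-1}$, the coordinates of $X(j)$ are independent, and each is uniform on its $l=m-j+1$ unused values. Two independent draws from those values select the same one with probability $1/l$. Otherwise they are distributed as the values in two distinct runs. Consequently, for $w\in L^2[0,1]^d$,

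$$E\big[E\{w(X(j))\mid\mathcal G_{j-1}\}^2\big]=\big\langle w,\{l^{-1}\mathrm{Id}+(1-l^{-1})P\}^{\otimes d}w\big\rangle .$$

The operator in braces has norm at most $\min(1,2/l)$ on functions of mean zero. Taking $w=h$ and $w=h^2-1$, we find

$$\|E\{h(X(j))\mid\mathcal G_{j-1}\}\|_2\le2/l,\qquad\|E\{h^2(X(j))\mid\mathcal G_{j-1}\}-1\|_2\le c'l^{-1/2}.$$

Let $\phi_j$ be the characteristic function at $\theta$ of the sum of the first $j$ terms of $T_2$. Taylor's formula gives

$$|\phi_j-e^{-\theta^2/(2m)}\phi_{j-1}|\le c'\Big(\frac{|\theta|}{l\sqrt m}+\frac{\theta^2}{m\sqrt l}+\frac{|\theta|^3}{m^{3/2}}\Big).$$

Summing over $j$ completes the proof. □

PROOF OF THEOREM 3. We first prove the lower bound. Put $A=1/\{2\varphi(z)\}$. For $y\ge0$ and $0\le\chi\le1$ define

$$\Psi(y,\chi)=y+2A\{1-\Phi(y\chi)\}-z-A\alpha-z(1-\chi^2)/2 .$$

We claim that $\Psi>0$ except at $(z,1)$, where it vanishes. For $w\ge1$, the function $x\mapsto wx+2A\{1-\Phi(x)\}$ is strictly convex on $[0,\infty)$. Its minimizer is $x(w)=(z^2-2\log w)_+^{1/2}$, and its minimum has derivative $x(w)$ in $w$. This settles $\chi=1$ and shows that

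$$\min_y\Psi(y,1/w)=\int_1^w\{x(v)-zv^{-3}\}\,dv .$$

The integrand is first positive and then negative, because $z^2-2t-z^2e^{-6t}$ is concave in $t=\log v$ and leaves zero with positive slope. It is therefore enough to check the limit as $w\to\infty$. That limit is

$$\min_y\Psi(y,0)=\int_0^ze^{(z^2-x^2)/2}dx-\frac{3z}2\ge\frac{z^3}3-\frac z2 .$$

It is positive since $\alpha\le0.2$ implies $z^2>3/2$. This proves the claim.

As $(y,\chi)\to(z,1)$, writing $y=y\chi+y(1-\chi^2)/(1+\chi)$ gives

$$\Psi(y,\chi)=\{z^3/2+o(1)\}\log^2(y\chi/z)+o(1-\chi^2).$$

Outside any neighbourhood of $(z,1)$, $\Psi$ is bounded away from zero. Put $y_0=2z+A$ and fix $0<\delta<1$. It follows that, for all sufficiently small $\omega$ and all $y,\chi$,

$$\min(y,y_0)+2A\{1-\Phi(y\chi)\}-z-A\alpha\ge(1-\delta)\Big[\frac z2(1-\chi^2)+\frac{z^3}8\min\{4\log^2(y\chi/z),\omega^2\}\Big].$$

Let $I$ be honest, with $E|I|\le2z\ell(\tau/n)^{1/2}$ throughout $\mathcal F_{d,s}$. Use the prior (6) with $\omega=n^{-1/8}$, and set

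$$n'=3+n+n^2/d,\qquad y=\tfrac12|I|(n'/b)^{1/2},\qquad\chi^2=M/n'.$$

By Proposition 1(a), the conditional probability that $\mu\notin I$, given the data and $u$, is at least $2\{1-\Phi(y\chi)\}$. Also

$$2\log(y\chi/z)=\log\{|I|^2M/(4z^2)\}-u .$$

The first term on the right is a statistic. Truncate it to $[0,\omega]$ and call the result $\hat u$. Taking expectations in the inequality above, and using Lemma 2 and Proposition 1(b), we obtain

$$z\ell(n'/n)^{1/2}-z+O(1/d)\ge(1-\delta)\Big(\frac{z\Delta}{2n'}+\frac{z^3}{8J}\Big).$$

Under either hypothesis of the theorem, $2J=\{1+o(1)\}\Delta+o(n^{1/2})$ and $n'=n+o(n^{1/2})$, uniformly over the procedures. The arithmetic–geometric mean inequality bounds the last parenthesis below by $z^2/\sqrt{2n}-o(n^{-1/2})$. Since $\delta$ is arbitrary, the lower bound follows.

For the upper bound we need $r$ and an even $m$ with $r/m\to z^2/2$ and $0\le n-rm=o(n^{1/2})$. For fixed positive integers $p_1,p_2$ with $p_2$ even, take

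$$k=\lceil\{n/(p_1p_2)\}^{1/2}\rceil,\quad j=\lceil\{k^2-n/(p_1p_2)\}^{1/2}\rceil,\quad r=p_1(k+j),\quad m=p_2(k-j).$$

Then $0\le n-rm=O(n^{1/4})$ and $r/m\to p_1/p_2$. It now suffices to let $p_1/p_2$ approach $z^2/2$ slowly.

Let $t_*$ be the upper $\alpha/2$ point of Student's distribution with $r-1$ degrees of freedom. Let $\xi$ be an independent standard normal variable. With the estimators (3), consider

$$I=\hat\mu\pm(t_*+\delta_r+r^{-0.55}\xi)_+\,\{\hat\tau/(rm)\}^{1/2}. \tag{13}$$

Since $m\asymp r$, Lemma 4 verifies the hypotheses of Lemma 5 below along every sequence of functions in $\mathcal F_{d,s}$. The error in Lemma 5 is therefore $o(1/r)$ uniformly in $f$ and in $t\in[t_*,t_*+1/r]$. Student's density is bounded below near $z$. Hence some deterministic $\delta_r=o(1/r)$ makes $I$ honest for all large $n$.

Fisher's expansion gives $t_*=z+(z^3+z)/(4r)+O(r^{-2})$. By (11), Lemma 4 and Taylor's formula, $E(\hat\tau/V)^{1/2}=1-1/(4r)+o(1/r)$. Together with Lemma 3, this yields

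$$\frac{E|I|}{2z(\tau/n)^{1/2}}\le1+\frac{z^2}{4r}+\frac1{2m}+o(n^{-1/2})=1+\frac z{\sqrt{2n}}+o(n^{-1/2}).\qquad□$$

The last lemma is a version, for triangular arrays, of the classical cancellation of skewness in two-sided intervals [see Hall (1992)]. The variable $\x i$ takes the place of Cramér's condition.

**Lemma 5** *For each $r$, let $Z_1,\dots,Z_r$ be i.i.d. with mean 0 and variance 1, with a law that may depend on $r$. Suppose that $Ee^{c|Z_1|}$ is bounded for some $c>0$, and that*
$$\sup_{|\theta|\le r^{0.1}}|Ee^{i\theta Z_1}-e^{-\theta^2/2}|\to0 .$$
*Let $T$ be their Student statistic, and let $T^0$ have Student's distribution with $r-1$ degrees of freedom. Let $\xi$ be an independent standard normal variable, and let $\epsilon=r^{-0.55}$. If $t=t_r\to z>0$, then*
$$P(|T|>t+\epsilon\xi)=P(|T^0|>t)+o(1/r).$$

PROOF. All moments of $Z_1$ converge to the normal ones. Put $U=r^{-1/2}\sum Z_i$ and $D=r^{-1/2}\sum(Z_i^2-1)$. For $t'>0$, the event $|T|>t'$ is the event

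$$|U|>x(t')(1+D/\sqrt r)^{1/2},\qquad x(t')=t'\{r/(r-1+t'^2)\}^{1/2}.$$

Write $x=x(t)$ and define

$$L_\pm=\pm U-\frac{xD}{2\sqrt r},\qquad W_\pm=L_\pm+\frac{xD^2}{8r}-\epsilon\xi,\qquad F(y)=P(W_+>y)+P(W_->y).$$

Outside an event of probability $O(r^{-2})$ we have $|D|,|\xi|\le r^{0.01}$. There, for $|\eta|\le r^{-1.02}$, the inequality $|T|>t+\eta+\epsilon\xi$ says that one of $W_\pm$ exceeds a threshold $x+\eta+O(r^{-1.03})$. Both cannot exceed it at once.

The same is true for normal $Z_i$, which we indicate by a superscript 0. In that case $P(|T^0|>t+\eta+\epsilon\xi)=P(|T^0|>t)+O(|\eta|+\epsilon^2)$. Comparing $\eta=0$ with $\eta=\pm r^{-1.02}$, we see that it suffices to prove $\sup|F-F^0|=o(1/r)$. By Fourier inversion, this follows from

$$\int|\Gamma(v)-\Gamma^0(v)|\,\frac{dv}{|v|}=o(1/r),\qquad\Gamma(v)=Ee^{ivW_+}+Ee^{ivW_-}. \tag{14}$$

The factor $e^{-\epsilon^2v^2/2}$ makes the range $|v|>r^{0.6}$ negligible.

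We have $L_\pm=r^{-1/2}\sum_i\zeta_i$ with $\zeta_i=\pm Z_i-x(Z_i^2-1)/(2\sqrt r)$. The hypotheses give $|Ee^{i\theta\zeta_1}|\le\exp\{-c_1\min(\theta^2,1)\}$ for $|\theta|\le r^{0.1}$ and some $c_1>0$. Hence, for $j=0,2,4$ and $|v|\le r^{0.6}$,

$$|E(D^je^{ivL_\pm})|\le c_2(1+|v|^j)\exp\{-c_1\min(v^2,r)/2\}. \tag{15}$$

To see this, expand $D^j$ and group equal indices. Summation over an index that occurs once contributes $O(|v|)$, and over a repeated index $O(1)$. At least $r-4$ factors $Ee^{iv\zeta_1/\sqrt r}$ remain.

Now expand $\exp\{ivxD^2/(8r)\}$ to second order. The remainder has expectation $O(|v|^3r^{-3})$ and contributes $O(r^{-1.2})$ to (14). By (15), the quadratic term contributes $O(r^{-2})$. The pairs $(L_\pm,D)$ and $(L_\pm^0,D^0)$ have the same normal limit, and $D^2$ is uniformly integrable. So the linear term contributes $o(1/r)$, by (15) and dominated convergence.

It remains to treat $Ee^{ivL_\pm}$, and by (15) we need only consider $|v|\le r^{0.01}$. Put $\mu_3=EZ_1^3=o(1)$. The second, third and fourth cumulants of $\zeta_1$ are

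$$1\mp\frac{x\mu_3}{\sqrt r}+\frac{x^2+o(1)}{2r},\qquad\pm\mu_3-\frac{3x+o(1)}{\sqrt r},\qquad o(1).$$

Therefore, uniformly in this range,

$$Ee^{ivL_\pm}=e^{-v^2/2}\Big[1\pm\frac{\mu_3}{\sqrt r}\Big\{\frac{xv^2}2+\frac{(iv)^3}6\Big\}-\frac1r\Big\{\frac{x^2v^2}4+\frac{x(iv)^3}2\Big\}+o(1/r)(v^2+v^{10})\Big].$$

The terms in $\mu_3$ cancel when the two signs are added. The other explicit terms are the same in the normal case. This proves (14). □

## References

[1] CARLEN, E., LIEB, E. H. and LOSS, M. (2006). An inequality of Hadamard type for permanents. *Methods Appl. Anal.* **13** 1-18.

[2] GEBELEIN, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.* **21** 364-379.

[3] GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59-79.

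[4] HABER, S. (1967). A modified Monte-Carlo quadrature. II. *Math. Comp.* **21** 388-397.

[5] HALL, P. (1992). *The Bootstrap and Edgeworth Expansion.* Springer, New York.

[6] HINRICHS, A., KRIEG, D., NOVAK, E. and VYBÍRAL, J. (2021). Lower bounds for the error of quadrature formulas for Hilbert spaces. *J. Complexity* **65** 101544.

[7] HODGES, J. L. and LEHMANN, E. L. (1970). Deficiency. *Ann. Math. Statist.* **41** 783-801.

[8] JAIN, A., HICKERNELL, F. J., OWEN, A. B. and SOROKIN, A. G. (2025). Empirical Bernstein and betting confidence intervals for randomized quasi-Monte Carlo. Preprint.

[9] KHARE, A. (2021). Sharp nonzero lower bounds for the Schur product theorem. *Proc. Amer. Math. Soc.* **149** 5049-5063.

[10] KONG, W. and VALIANT, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* **31**.

[11] LOH, W. L. (1994). Estimating the integral of a squared regression function with Latin hypercube sampling. Tech. Report No. 94-28, Purdue University.

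[12] LOUIS, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *J. R. Statist. Soc. B* **44** 226-233.

[13] MCKAY, M. D., BECKMAN, R. J. and CONOVER, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics* **21** 239-245.

[14] NAKAYAMA, M. K. and TUFFIN, B. (2024). Sufficient conditions for central limit theorems and confidence intervals for randomized quasi-Monte Carlo methods. *ACM Trans. Model. Comput. Simul.* **34**.

[15] OWEN, A. B. (1992). A central limit theorem for Latin hypercube sampling. *J. R. Statist. Soc. B* **54** 541-551.

[16] OWEN, A. B. (1997). Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* **34** 1884-1910.

[17] OWEN, A. B. (2025). Error estimation for quasi-Monte Carlo. arXiv:2501.00150.

[18] STEIN, M. L. (1987). Large sample properties of simulations using Latin hypercube sampling. *Technometrics* **29** 143-151.

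[19] VERZELEN, N. and GASSIAT, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24** 3683-3710.

[20] VYBÍRAL, J. (2020). A variant of Schur's product theorem and its applications. *Adv. Math.* **368** 107140.
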